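\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Sch}{\operatorname{Sch}}
\newcommand{\Sine}{\operatorname{Sine}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Local statistics determine the variance profile]{Local statistics of critical 1d random Schr\"odinger operators determine the limiting variance profile up to reflection}
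\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $H_n$ be the Schr\"odinger operator on $\{1,\dots,n\}$ with potential $\sigma_{k,n}\omega_k$, where the $\omega_k$ are independent with mean $0$, variance $1$ and bounded third moments. We study its bulk local eigenvalue statistics, averaged over a small energy window, assuming only that no variance accumulates at an interior point of the rescaled chain. The possible limits form a family $\Sch[\mu]$ indexed by the nonatomic Radon measures on $(0,1)$. It contains $\Sine_\beta$ and the stationary versions of the clock, $\Sch_\tau$ and $\eta\Sch$ processes. We prove that the law of $\Sch[\mu]$ determines $\mu$ up to reflection. This yields a necessary and sufficient condition on the variances for the local statistics to converge. In particular, $\Sine_\beta$ arises in this class only from the profile $c\,dt/t$ and its mirror image, which is a converse to a theorem of Kritchevski, Valk\'o and Vir\'ag. For slowly varying variances that vanish at an arbitrary rate, and at nonzero energy, the processes $\Sch[\mu]$ are the only ergodic limits with full intensity and level repulsion. The main tool is an identity between multiplicative statistics of $\Sch[\mu]$ and the unordered spacings of a Poisson process of intensity $2\mu$.
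\end{abstract}

\maketitle

\section{Introduction}

Kritchevski, Valk\'o and Vir\'ag \cite{KVV} described the transition between extended and localized states for the operator
\begin{equation}\label{model}
(H_n\psi)_k=\psi_{k-1}+\psi_{k+1}+\sigma_{k,n}\omega_k\psi_k,\qquad \psi_0=\psi_{n+1}=0 .
\end{equation}
Here and below the $\sigma_{k,n}\ge0$ are deterministic, and the $\omega_k$ are independent with $\E\omega_k=0$, $\E\omega_k^2=1$ and $\sup_k\E|\omega_k|^3<\infty$. For $|E|<2$ put $\rho=\rho(E)=(1-E^2/4)^{-1/2}$, and let $\Lambda_{n,E}$ be the spectrum of $\rho n(H_n-E)$.

For the \textbf{vanishing model} $\sigma_{k,n}=\sigma/\sqrt n$ they found a limit process $\Sch_\tau$. For the \textbf{decaying model} $\sigma_{k,n}=\sigma/\sqrt k$ they found the $\Sine_\beta$ process of random matrix theory \cite{VV}. Han \cite{Han} treated the \textbf{mixed model} $\sigma_{k,n}=\sigma n^{-\eta}(n+1-k)^{\eta-1/2}$, obtained a family of limits $\eta\Sch$, and noted that much of the analysis applies to other slowly varying profiles. There are parallel results for CMV matrices \cite{KS} and for continuum operators \cite{KN,Nak,DL}.

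These results pass from the variances to the point process. Valk\'o and Vir\'ag \cite{VVbox} interpret the picture as a lack of universality in one dimension: random matrix statistics should require finely tuned variances. To prove such a statement one has to know when two profiles produce the same point process. This cannot be read off from the limiting SDEs. For instance, a profile and its mirror image give different SDEs but the same spectrum. The known gap and fluctuation asymptotics do not decide the question either, since each extracts only a few numbers from the profile. In this paper we solve this inverse problem.

\subsection{The point process limit}

We record the variances in the measure
\[
\mu_n=\sum_{k=1}^n\sigma_{k,n}^2\,\delta_{k/(n+1)} .
\]
We call the model \textbf{critical} if
\begin{equation}\tag{A}\label{A}
\lim_{h\to0}\limsup_{n\to\infty}\mu_n([t-h,t+h])=0\qquad\text{for every }t\in(0,1).
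\end{equation}
This holds whenever $\sigma_{k,n}\le C_\delta/\sqrt n$ on $[\delta n,(1-\delta)n]$ for each $\delta>0$, so it covers the three models above. It requires no regularity in $k$ and no bound near the two ends.

A \textbf{profile} is a nonnegative Radon measure $\mu$ on $(0,1)$ without atoms. Its total mass may be infinite. We write $\check\mu$ for its image under $t\mapsto1-t$. Under \eqref{A} the sequence $\mu_n$ is vaguely precompact on $(0,1)$, and its limit points are profiles.

Let $I=[a,b]$ have finite mass. Let $W$ be a standard complex Brownian motion run with the clock $\mu$, so that $d\langle W,\overline W\rangle=d\mu$ and $d\langle W,W\rangle=0$. Consider
\begin{equation}\label{phase}
d\theta^\lambda=\lambda\,dt+2\Im\big[e^{-i\theta^\lambda}dW\big],\qquad \theta^\lambda(a)=0 .
\end{equation}
With $U$ independent and uniform on $[0,2\pi]$, set
\[
\Sch_I[\mu]=\{\lambda\in\R:\theta^\lambda(b)\in U+2\pi\Z\}.
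\]
We define $\Sch[\mu]$ as the limit in law of $\Sch_I[\mu]$ as $I$ increases to $(0,1)$; see Proposition \ref{construct}. The zero profile gives the stationary clock process. In the notation of \cite{KVV,Han},
\begin{equation}\label{examples}
\begin{gathered}
\Sch_\tau^*=\Sch\Big[\frac\tau4\,dt\Big],\qquad
\eta\Sch^*=\Sch\Big[\frac{\sigma^2\rho^2\,dt}{4(1-t)^{1-2\eta}}\Big],\\
\Sine_\beta=\Sch\Big[\frac{2\,dt}{\beta(1-t)}\Big].
\end{gathered}
\end{equation}

Irregular variances can resonate with a single energy, so we always average over energy. A \emph{test functional} is a map $G(\Lambda)=\exp(-\sum_{x\in\Lambda}\varphi(x))$ with $0\le\varphi\in C^1_c(\R)$. We say that $H_n$ has \textbf{local statistics $\Lambda$ at $E$} if, for every test functional,
\begin{equation}\label{localstat}
\lim_{h\to0}\limsup_{n\to\infty}\E\Big|\frac1{2h}\int_{E-h}^{E+h}G(\Lambda_{n,E'})\,dE'-\E G(\Lambda)\Big|=0 .
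\end{equation}
Thus $\Lambda$ describes the empirical level statistics of one typical sample near $E$.

\begin{theorem}\label{forward}
Suppose that $\mu_n$ converges vaguely on $(0,1)$ to a profile $\mu$, possibly along a subsequence. Then, along the same subsequence, for every compact interval $J\subset(-2,2)$ and every test functional,
\[
\int_JG(\Lambda_{n,E})\,dE\longrightarrow\int_J\E\,G\big(\Sch[\rho(E)^2\mu/4]\big)\,dE\qquad\text{in }L^1 .
\]
In particular, $H_n$ has local statistics $\Sch[\rho(E)^2\mu/4]$ at every $E\in(-2,2)$.
\end{theorem}

\subsection{Recovering the profile}

Cut $(0,1)$ at the points of a Poisson process of intensity $2\mu$. Let $L[\mu]=(L_1\ge L_2\ge\cdots)$ be the lengths of the pieces, padded with zeros if necessary. The order of the pieces along the interval is forgotten. Our main result is the following.

\begin{theorem}\label{main}
For two profiles $\mu$ and $\nu$ the following are equivalent:
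\begin{enumerate}
\item $\Sch[\mu]$ and $\Sch[\nu]$ have the same law;
\item $L[\mu]$ and $L[\nu]$ have the same law;
\item $\nu=\mu$ or $\nu=\check\mu$.
\end{enumerate}
\end{theorem}

The first two objects are linked by an explicit formula. Fix $s_1,\dots,s_r>0$ and weights $w_1,\dots,w_r>0$ with sum $1$, and put $\bar s=\sum_jw_js_j$. For $y\ge\max_js_j$ define, with principal branches,
\[
g_y(x)=\frac{\prod_j(x-is_j)^{2w_j}}{x^2+y^2}\exp\Big(\frac{2i\bar sx}{x^2+y^2}\Big),\qquad
g_y^0(x)=\frac{x^2}{x^2+y^2}.
\]
Both functions have modulus at most $1$ on $\R$ and equal $1+O(x^{-2})$ at infinity.

\begin{theorem}\label{duality}
For every profile $\mu$,
\begin{equation}\label{dual}
\lim_{y\to\infty}\frac{\E\prod_{x\in\Sch[\mu]}g_y(x)}{\E\prod_{x\in\Sch[\mu]}g^0_y(x)}
=e^{\bar s}\,\E\prod_{i\ge1}\Big(\sum_{j=1}^rw_je^{-s_jL_i}\Big).
\end{equation}
\end{theorem}

The clock process corresponds to the uncut interval. By stick-breaking, $\Sine_\beta$ corresponds to the Poisson--Dirichlet law with parameter $4/\beta$.

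Theorems \ref{forward} and \ref{main} give a complete criterion for convergence.

\begin{corollary}\label{criterion}
Assume \eqref{A} and let $|E|<2$. Then $H_n$ has local statistics at $E$ if and only if there is a profile $\mu$ such that every vague limit point of $\mu_n$ is $\mu$ or $\check\mu$. In that case the local statistics at every $E'\in(-2,2)$ are $\Sch[\rho(E')^2\mu/4]$.
\end{corollary}

\subsection{Properties of the point process}

We say that a stationary point process $\Lambda$ has \emph{level repulsion} if $\Pp(\Lambda(0,s]\ge2)=o(s^2)$ as $s\to0$.

\begin{proposition}\label{properties}
For every profile, $\Sch[\mu]$ is stationary and ergodic, has intensity $1/2\pi$, and has level repulsion.
\end{proposition}

Distinct ergodic laws are mutually singular. So a single configuration distinguishes any two profiles that are neither equal nor mirror images.

These properties in turn force criticality. Call the model \textbf{weak and slowly varying} if, for every $\delta>0$,
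\begin{equation}\tag{B}\label{B}
\max_{\delta n\le k\le(1-\delta)n}\sigma_{k,n}^2+\sum_{\delta n\le k\le(1-\delta)n}|\sigma_{k+1,n}^2-\sigma_{k,n}^2|\longrightarrow0 .
\end{equation}
No rate is assumed, so \eqref{B} allows potentials far above the critical size.

\begin{theorem}\label{necessity}
Assume \eqref{B} and let $0<|E|<2$. Suppose that $H_n$ has local statistics $\Lambda$ at $E$, and that $\Lambda$ is stationary and ergodic, has intensity $1/2\pi$, and has level repulsion. Then \eqref{A} holds. Hence $\Lambda=\Sch[\nu]$ in law for a profile $\nu$, which is unique up to reflection.
\end{theorem}

We can now say exactly when random matrix statistics occur in these models.

\begin{corollary}\label{sine}
Assume either \eqref{A} and $|E|<2$, or \eqref{B} and $0<|E|<2$.
\begin{enumerate}
\item The local statistics at $E$ are $\Sine_\beta$ if and only if, after reversing the order of the sites for some values of $n$,
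\[
\sum_{an<k\le bn}\sigma_{k,n}^2\longrightarrow\frac{2(4-E^2)}{\beta}\log\frac ba\qquad\text{for all }0<a<b<1 .
\]
\item If \eqref{A} holds and $\sigma_{k,n}=\sigma_k$ does not depend on $n$, then the only possible local statistics are the stationary clock process and the processes $\Sine_\beta$.
\item If $\sigma_{k,n}=\sigma_k$ decreases to $0$, in which case \eqref{B} is automatic, then the local statistics at $E$ are $\Sine_\beta$ if and only if $k\sigma_k^2\to2(4-E^2)/\beta$.
\end{enumerate}
\end{corollary}

For the decaying model this gives $\beta=8/(\sigma\rho)^2$. The value printed in \cite{Han} and in the arXiv version of \cite{KVV} is $2/(\sigma\rho)^2$, so we check the constant in Section \ref{sec2}.

\begin{remark}
The diffusion approximation behind Theorem \ref{forward} is that of \cite{KVV,Han}, and \eqref{phase} is a Brownian carousel in the sense of \cite{VV}. We know of no earlier uniqueness theorem for general profiles. For the recovery of finitely many parameters from edge statistics, see \cite{GL}.

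For circular $\beta$ ensembles, formula \eqref{dual} has several relatives. The case $w_1=w_2=\frac12$ corresponds to the second moments of secular coefficients in \cite{Haake}. The Ewens measure appears in \cite{NPS}, and moments of the stochastic zeta function are studied in \cite{VVzeta,AN}. For $\Sine_\beta$, much more than Proposition \ref{properties} is known \cite{DM,AS}.

The implication $(2)\Rightarrow(3)$ in Theorem \ref{main} has a discrete analogue, the classification of equal ribbon Schur functions \cite{BTW}. There, reversal is not the only coincidence; compare Remark \ref{atoms}.
\end{remark}

\subsection{Plan of the paper}
Section \ref{sec2} constructs $\Sch[\mu]$, and Section \ref{sec3} proves Theorem \ref{forward}. Section \ref{sec4} proves Theorem \ref{duality}. In Section \ref{sec5} we deduce Theorem \ref{main} and Corollary \ref{criterion}. Section \ref{sec6} contains the proofs of Proposition \ref{properties}, Theorem \ref{necessity} and Corollary \ref{sine}.

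\section{Transfer matrices and the limit process}\label{sec2}

\subsection{Intervals of finite mass}

Let $I=[a,b]$ have length $\ell\in(0,1]$ and mass $m=\mu(I)<\infty$. For $z\in\mathbb C$ consider
\begin{equation}\label{sde}
dX=\begin{pmatrix}\frac{iz}2dt&dW\\ d\overline W&-\frac{iz}2dt\end{pmatrix}X,\qquad X(a,z)=\mathrm{Id},
\end{equation}
and write $X_I(z)=X(b,z)$. The matrix $X(t,0)^{-1}X(t,z)$ solves a linear ODE whose coefficient is $z$ times a continuous function of $t$. Hence $X_I$ is entire of exponential type.

It\^o's formula gives $\det X_I=e^{-m}$ and, in the Hilbert--Schmidt norm, $\E\|X_I(z)\|^2\le2e^{m+|z|}$. By subharmonicity,
\begin{equation}\label{moment}
\E\sup_{|z|\le R}\|X_I(z)\|^2\le C_R\,e^m .
\end{equation}
It\^o's formula also shows that every vector solution $(P,Q)^T$ satisfies
\begin{equation}\label{flux}
\frac d{dt}\Big[e^{\mu([a,t])}(|Q|^2-|P|^2)\Big]=\Im z\;e^{\mu([a,t])}(|P|^2+|Q|^2).
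\end{equation}

Put $\mathbf e(u)=(e^{iu},e^{-iu})^T$ for $u\in\R$, and take $(P,Q)^T=X_I(z)\mathbf e(u)$. Then $Q(z)=\overline{P(\bar z)}$, and $|P|<|Q|$ in the upper half-plane by \eqref{flux}. Thus $Q$ has no zeros in the closed upper half-plane, and on the real line $P/Q=e^{i\theta^\lambda}$ with $\partial_\lambda\theta^\lambda>0$. As a function of time, $\theta^\lambda$ solves \eqref{phase} with initial value $2u$. The real entire function
\begin{equation}\label{zeta}
\zeta(z)=\mathbf e(u')^TX_I(z)\mathbf e(u)
\end{equation}
therefore has only real, simple zeros. We denote its zero set by $\Lambda_I(u,u')$.

Let $R_u=\diag(e^{iu},e^{-iu})$. Multiplying $dW$ by a deterministic phase does not change its law. Therefore, as random entire functions,
\begin{equation}\label{symm}
R_uX_IR_u^{-1}\overset d=X_I,\qquad X_I(\cdot+x)\overset d=R_{\ell x/2}X_I\qquad(u,x\in\R).
\end{equation}
It follows that $\Lambda_I(u,u')\overset d=\Lambda_I(0,0)-2(u+u')/\ell$, and that this law is invariant under translation by $2\pi/\ell$. We obtain the stationary process $\Sch_I[\mu]$ either by making one of the two phases uniform, or by shifting $\Lambda_I(u,u')$ uniformly over one period.

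Finally, $X_I^T$ has the law of the transfer matrix for the reflected measure. To see this, transpose the Euler products that approximate $X_I$. This reverses the order of the factors and exchanges $W$ with $\overline W$.

\begin{lemma}\label{relative}
Let $s>0$ and $\alpha=\theta^{\lambda+s}-\theta^\lambda$. If $h$ is continuous and affine between consecutive multiples of $2\pi$, then $h(\alpha(t))-s\int_a^th'(\alpha)$ is a local martingale. Moreover,
\[
\E\alpha(b)=s\ell,\qquad \E e^{\alpha(b)/2\pi}\le e^{(e-1)s\ell/2\pi},\qquad
\E\min\Big(1,\frac{\alpha(b)}{2\pi}\Big)\ge1-e^{-s\ell/2\pi}.
\]
\end{lemma}

\begin{proof}
We have $d\alpha=s\,dt+dM$, where $M$ is a martingale with $d\langle M\rangle=8\sin^2(\alpha/2)\,d\mu$. This gives the mean. Since $\epsilon^{-1}\int1_{|\alpha-2\pi j|<\epsilon}\,d\langle M\rangle\le2m\epsilon$, the local time of $\alpha$ at each $2\pi j$ vanishes. The first claim follows from the It\^o--Tanaka formula.

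For the exponential bound, let $h$ interpolate $e^{x/2\pi}$ linearly between the points of $2\pi\Z$. Then $h(x)\ge e^{x/2\pi}$ and $h'\le(e-1)h/2\pi$. For the last bound take $h(x)=(1-x/2\pi)_+$, which satisfies $h'\le-h/2\pi$ for $x>0$. In both cases the inequality $h'\le ch$ makes $e^{-cst}h(\alpha(t))$ a nonnegative supermartingale.
\end{proof}

\subsection{Freezing the ends}

Suppose that a chain, discrete or continuous, is divided into a left, a middle and a right part. The solution satisfying the left boundary condition enters the middle part with a phase $\phi_L(\lambda)$ that is nondecreasing in $\lambda$. The solution satisfying the right boundary condition has a nonincreasing phase $\phi_R(\lambda)$ at the other end of the middle part. The middle part acts on phases by a map $F(\lambda,\phi)$ that is strictly increasing in both variables. For \eqref{sde} these facts follow from the preceding discussion. For \eqref{model} they are Sturm's oscillation theory.

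The spectrum is
\[
\Lambda=\{\lambda:F(\lambda,\phi_L(\lambda))-\phi_R(\lambda)\in2\pi\Z\}.
\]
We define the \emph{spectrum frozen at $x$} by
\[
\Lambda^x=\{\lambda:F(\lambda,\phi_L(x))-\phi_R(x)\in2\pi\Z\}.
\]
Write $\Lambda(f)=\sum_{x\in\Lambda}f(x)$ and $T_A(x)=(A-|x|)_+$.

\begin{lemma}\label{freeze}
If $G$ is a test functional with $\operatorname{supp}\varphi\subset[-A,A]$, then
\[
|G(\Lambda)-G(\Lambda^0)|\le\|\varphi'\|_\infty\big(\Lambda(T_A)-\Lambda^0(T_A)\big).
\]
\end{lemma}

\begin{proof}
Divide the two phase functions by $2\pi$, and let $N$ and $N^0$ be their integer parts. By monotonicity, $N\ge N^0$ on $(0,\infty)$ and $N\le N^0$ on $(-\infty,0)$. Integration by parts gives $\int_{-A}^A|N-N^0|=\Lambda(T_A)-\Lambda^0(T_A)$ and $\Lambda(\varphi)-\Lambda^0(\varphi)=-\int\varphi'(N-N^0)$.
\end{proof}

The middle part will be $I_\delta=[\delta,1-\delta]$, with $\delta<1/4$ and length $\ell=1-2\delta$. Put
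\[
\overline G(\Lambda)=\frac\ell{2\pi}\int_0^{2\pi/\ell}G(\Lambda-x)\,dx .
\]
Choose $A\in(2\pi/\ell)\Z$, bounded in terms of $\varphi$, so large that the bound of Lemma \ref{freeze} also holds for $\overline G$. Then, for all $u$ and $u'$,
\begin{equation}\label{nophase}
\E\overline G(\Lambda_{I_\delta}(u,u'))=\E G(\Sch_{I_\delta}[\mu]),\qquad
\E\,\Lambda_{I_\delta}(u,u')(T_A)=\frac{\ell A^2}{2\pi}.
\end{equation}
The second identity holds because the intensity measure is periodic with mass one per period, while the periodization of $T_A$ is constant.

\begin{proposition}\label{construct}
The limit $\Sch[\mu]$ exists, is stationary and has intensity $1/2\pi$. It satisfies
\begin{equation}\label{trunc}
|\E G(\Sch[\mu])-\E G(\Sch_{I_\delta}[\mu])|\le C_\varphi\delta .
\end{equation}
Moreover $\Sch[\check\mu]\overset d=\Sch[\mu]$, and the law of $\Sch[c\mu]$ is continuous in $c>0$.
\end{proposition}

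\begin{proof}
Let $I_\delta\subset I\subset[0,1]$ with $\mu(I)<\infty$, and let $\Lambda=\Sch_I[\mu]$. By Lemma \ref{relative} its intensity is $|I|/2\pi$. Given the boundary phases and the noise outside $I_\delta$, the process $\Lambda^x-x$ has the law of some $\Lambda_{I_\delta}(u,u')$. Lemma \ref{freeze} and \eqref{nophase} give
\begin{equation}\label{frozenx}
\E|\overline G(\Lambda-x)-\overline G(\Lambda^x-x)|\le C_\varphi\delta\qquad(x\in\R).
\end{equation}
Hence $|\E G(\Sch_I[\mu])-\E G(\Sch_{I_\delta}[\mu])|\le C_\varphi\delta$.

By Lemma \ref{relative}, the number of points in a bounded interval has an exponential moment that is bounded uniformly in $I$. This gives tightness, and then convergence, the intensity and \eqref{trunc}. The last two assertions hold on $I_\delta$, by transposition and by continuous dependence in \eqref{sde}. They pass to the limit by \eqref{trunc}.
\end{proof}

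We now check \eqref{examples}. The phase equations in \cite{KVV,Han} contain an additional real noise that does not depend on $\lambda$. It is removed by rotating $dW$, and its terminal value is absorbed into $U$. This gives the first two identities.

For $d\mu=2\,dt/(\beta(1-t))$, put $t=1-e^{-\beta\tau/4}$ and $dZ=-2ie^{-i\theta^0}dW$. Then $d\langle Z,\overline Z\rangle=4\,d\mu=2\,d\tau$, and $\alpha^\lambda=\theta^\lambda-\theta^0$ solves
\[
d\alpha^\lambda=\lambda\tfrac\beta4e^{-\beta\tau/4}d\tau+\Re\big[(e^{-i\alpha^\lambda}-1)\,dZ\big].
\]
By \cite{VV}, $\alpha^\lambda/2\pi$ converges as $\tau\to\infty$ to an integer, and these limits have the law of the counting function of $\Sine_\beta$. Given $W$, the counting function of $\Sch_{[0,t]}[\mu]$ at $\lambda$ is one of the two integers nearest to $\alpha^\lambda/2\pi$, and has mean $\alpha^\lambda/2\pi$. So it has the same limit in probability.

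\section{Process level convergence}\label{sec3}

This section proves Theorem \ref{forward}. Write $E=2\cos\kappa$ with $0<\kappa<\pi$. For a solution $\psi$ at energy $E+\lambda/(\rho n)$ put
\[
P_k=e^{ik\kappa}(\psi_{k+1}-e^{i\kappa}\psi_k),\qquad Q_k=e^{-ik\kappa}(\psi_{k+1}-e^{-i\kappa}\psi_k).
\]
The phase of a real solution at site $k$ is $\arg(P_k/Q_k)$. The vector $(P_k,Q_k)^T$ is obtained from $(P_{k-1},Q_{k-1})^T$ by applying
\begin{equation}\label{step}
\mathrm{Id}+\frac i2\Big(\frac\lambda n-\rho\sigma_{k,n}\omega_k\Big)\begin{pmatrix}1&-e^{2ik\kappa}\\e^{-2ik\kappa}&-1\end{pmatrix}.
\end{equation}
We state the diffusion approximation with a general time parameter, which will be needed in Section \ref{sec6}.

\begin{lemma}\label{diffusion}
Let $E_n=2\cos\kappa_n\to E\in(-2,2)$. Let $k_n(\tau)$, $0\le\tau\le1$, be nondecreasing integer-valued step functions with unit jumps. Write $\sum^\tau$ for the sum over $k_n(0)<k\le k_n(\tau)$. Suppose that, for continuous functions $t$ and $m$ and for all $\tau$,
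\[
\frac1n\sum\nolimits^\tau1\to t(\tau),\qquad \frac{\rho^2}4\sum\nolimits^\tau\sigma_{k,n}^2\to m(\tau),\qquad
\sum\nolimits^\tau\sigma_{k,n}^2e^{ik\xi}\to0\quad(\xi=2\kappa_n,\,4\kappa_n).
\]
Then the product of the matrices \eqref{step} over $k_n(0)<k\le k_n(1)$ converges in law, locally uniformly in $\lambda$, to $e^{m(1)/2}R_BX$. Here $X$ is the terminal value of \eqref{sde} run with the clocks $t(\tau)$ and $m(\tau)$, and $B$ is an independent centred Gaussian of variance $m(1)$.

Suppose that the hypotheses hold at two energies, and that the last sum also tends to zero for $\xi=2\kappa_n\pm2\kappa_n'$. Then the convergence is joint, and the two matrices $X$ are independent of each other and of the pair of variables $B$.
\end{lemma}

\begin{proof}
The continuity of $m$ forces $\max\sigma_{k,n}\to0$ on this range, so Lyapunov's condition holds. By the functional central limit theorem,
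\[
-\frac\rho2\sum\nolimits^\tau\sigma_{k,n}\omega_k\qquad\text{and}\qquad\frac{i\rho}2\sum\nolimits^\tau\sigma_{k,n}\omega_ke^{2ik\kappa_n}
\]
converge to independent real and complex Brownian motions $B$ and $W$, both run with the clock $m$. The off-diagonal drift tends to zero, since it is a geometric sum divided by $n$.

The partial sums of the increments in \eqref{step} are martingales of bounded variance plus deterministic functions of bounded variation. For such drivers, convergence in law implies convergence in law of the solutions of the corresponding linear equations \cite[Theorem 5.4]{KP}. So, for finitely many $\lambda$, the products converge to the solution $\widehat X$ of \eqref{sde} with the extra term $\diag(i,-i)\widehat X\,dB$.

By It\^o's formula, $X=e^{-m/2}R_B^{-1}\widehat X$ solves \eqref{sde} with noise $e^{-2iB}dW$. Given $B$, this noise has the law of $dW$. The second moment of the product is at most $Ce^{C|\lambda|}$ for complex $\lambda$, so Montel's theorem gives locally uniform convergence.

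At two energies the two real noises are proportional. The two complex noises are independent of them and of each other, and the same argument applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{forward}]
It suffices to prove that every subsequence has a further subsequence along which the claim holds. Fix $\delta$, and take the sites $\delta n<k\le(1-\delta)n$ as the middle part.

\emph{Step 1: the frozen spectrum.} For $t\in I_\delta$, Parseval's identity gives
\[
\frac1{2\pi}\int_0^{2\pi}\Big|\sum_{\delta n<k\le tn}\sigma_{k,n}^2e^{ik\xi}\Big|^2d\xi=\sum_{\delta n<k\le tn}\sigma_{k,n}^4\to0 .
\]
Along a subsequence the inner sums therefore tend to zero for almost every $\xi$ and all rational $\delta,t$. They then do so for all $\delta,t$, because $\mu$ has no atoms. So Lemma \ref{diffusion} applies to almost every pair of energies $(E,E')$.

The frozen boundary phases lie on a circle and are independent of the middle part. Hence every joint limit in law of $(\Lambda^0_{n,E},\Lambda^0_{n,E'})$ consists of two processes of the form $\Lambda_{I_\delta}(u,u')$. They are driven by independent noises, and their phases are independent of both noises.

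Put $\gamma_\delta(E)=\E G(\Sch_{I_\delta}[\rho(E)^2\mu/4])$. By \eqref{nophase} and Fatou's lemma, for almost all $E,E'$,
\[
\E\overline G(\Lambda^0_{n,E})\to\gamma_\delta(E),\qquad
\E\,\overline G(\Lambda^0_{n,E})\overline G(\Lambda^0_{n,E'})\to\gamma_\delta(E)\gamma_\delta(E'),
\]
and $\liminf_n\E\Lambda^0_{n,E}(T_A)\ge\ell A^2/2\pi$. In particular, $\int_J\overline G(\Lambda_{n,E}^0)\,dE\to\int_J\gamma_\delta$ in $L^2$.

\emph{Step 2: restoring the ends.} For each $\epsilon>0$, the potential is the sum of a matrix of rank at most $2\epsilon n+2$ and a matrix whose Hilbert--Schmidt norm is bounded in $L^2$. The empirical spectral measure of $H_n$ therefore converges in probability to the arcsine law $\rho(E)\,dE/2\pi$.

An eigenvalue $E'$ inside $J$, at distance more than $C/n$ from its endpoints, contributes $(A^2+o(1))/(\rho(E')n)$ to $\int_J\Lambda_{n,E}(T_A)\,dE$. Every eigenvalue contributes $O(1/n)$. So the expectation of this integral tends to $|J|A^2/2\pi$. Lemma \ref{freeze} and Step 1 give
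\[
\limsup_n\E\int_J|\overline G(\Lambda_{n,E})-\overline G(\Lambda^0_{n,E})|\,dE\le C_\varphi\delta|J| .
\]

\emph{Step 3: removing the shift.} The configuration $\Lambda_{n,E}-x$ is a dilation by $1+O(1/n)$ of $\Lambda_{n,E'}$, where $E'=E+x/(\rho(E)n)$. The change of variables $E\mapsto E'$ has Jacobian $1+O(1/n)$. Moreover, the number of points of $\Lambda_{n,E}$ in a fixed interval has bounded integral over $E$. Hence
\[
\int_J\overline G(\Lambda_{n,E})\,dE-\int_JG(\Lambda_{n,E})\,dE\to0 .
\]
Now let $\delta\to0$ and use \eqref{trunc}. The statement about local statistics follows from the continuity in Proposition \ref{construct}.
\end{proof}

\section{The duality formula}\label{sec4}

We prove Theorem \ref{duality} in three stages. On an interval of finite mass, a fractional moment of $\zeta$ can be computed exactly. This moment involves the normalization of $\zeta$, which the zeros do not see, and it diverges with the mass. We therefore divide by $|\zeta(iy)|^2$. The second subsection estimates the effect of this division, uniformly in the mass carried by the two ends. The third completes the proof.

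\subsection{An exact moment}

For $f$ holomorphic and without zeros in the upper half-plane, put
\[
\cN(f)=\exp\Big(2\sum_jw_j\log f(is_j)\Big),
\]
using any continuous branch of $\log f$. The branch does not matter, since $\sum_jw_j=1$.

Colour the pieces cut out by the Poisson process of intensity $2\mu$ independently, giving colour $j$ with probability $w_j$. Let $c(t)$ be the colour at $t$. The right side of \eqref{dual} equals $e^{\bar s}\,\E\exp(-\int_0^1s_{c(t)}\,dt)$.

\begin{lemma}\label{exact}
Let $\zeta$ be given by \eqref{zeta}, with $u'$ independent and uniform. Then
\[
\E\cN(\zeta)=2e^{m+\bar s\ell}\,\E\exp\Big(-\int_Is_{c(t)}\,dt\Big),\qquad \E\zeta(0)^2=2e^m .
\]
\end{lemma}

\begin{proof}
Let $F=\cN(Q)$ and $b_j=(P/Q)(is_j)$, so that $|b_j|<1$ at the right endpoint. We have
\[
\cN(\zeta)=e^{-2iu'}F\prod_j(1+e^{2iu'}b_j)^{2w_j}.
\]
The average of this expression over $u'$ is $2\sum_jw_jFb_j$. As functions of time, $F$ and $b_j$ satisfy
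\[
dF=F\Big(\bar s\,dt+2\sum_kw_kb_k\,d\overline W\Big),\qquad
db_j=-s_jb_j\,dt-b_j\,d\mu+dW-b_j^2\,d\overline W,
\]
and $Fb_j=1$ at time $a$. The $b_j$ are bounded, so all the local martingales below are martingales. By the product rule, $p_j(t)=w_je^{-\bar s(t-a)-\mu([a,t])}\E[Fb_j]$ solves
\[
dp_j=-s_jp_j\,dt+2\Big(w_j\sum_kp_k-p_j\Big)d\mu,\qquad p_j(a)=w_j .
\]
This is the forward equation for the colour, which is resampled at rate $2\mu$, with killing at rate $s_{c(t)}$. Summing over $j$ gives the first identity. The second follows from $\E\zeta(0)^2=2\E|Q(0)|^2=2e^m$.
\end{proof}

Fix $R=1+\max_js_j$, and let $\|\cdot\|_R$ be the supremum norm on $\{|z|<R\}$. Clearly $|\cN(f)|\le\|f\|_R^2$. Consider the holomorphic functions on this disc with $\|f\|_R\le2$ that either have no zeros in the upper half-disc or vanish identically. By the theorems of Montel and Hurwitz they form a compact set for locally uniform convergence. The functional $\cN$ is continuous on this set if we put $\cN(0)=0$.

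Uniform continuity and homogeneity now give, for each $\eta>0$,
\begin{equation}\label{cont}
|\cN(f)-\cN(f_0)|\le\eta\|f_0\|_R^2+C_\eta\|f-f_0\|_R^2 .
\end{equation}

\subsection{Estimates for the ends and the middle}

The essential point in the next lemma is that the constant does not depend on the measure.

\begin{lemma}\label{ends}
Let $(P,Q)^T=X_I\mathbf e(u)$, where $I$ has length $\ell\le\delta\le1/(2R)$ and arbitrary finite mass. Let $y\ge4/\delta$ and $\gamma=\Re(Q'/Q)(iy)$. Let $\Pp^y$ be the probability measure with density proportional to $|Q(0)/Q(iy)|^2$. Then
\[
\E^y\Big\|\frac{e^{-\gamma z}Q(z)}{Q(0)}-1\Big\|_R^2\le4e^8R^2\delta^2 .
\]
The same bound holds for $e^{-\gamma z}P(z)/P(0)$.
\end{lemma}

\begin{proof}
Put $\Phi=iQ'/Q$ and $K=\Re\Phi$. The zeros $z_k$ of $Q$ satisfy the Blaschke condition, because their conjugates are zeros of the bounded function $P/Q$. Hadamard's factorization thus gives $K(z)=\mathrm{const}+\sum_k\Im(z-z_k)/|z-z_k|^2$.

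Each term is the Poisson integral of its boundary values, and $K(x)=\frac12\partial_x\theta^x$ on $\R$. Therefore
\begin{equation}\label{poisson}
K(z)=\frac1{2\pi}\int_\R\frac{\Im z}{|x-z|^2}\,\partial_x\theta^x\,dx>0,\qquad\E K(z)=\frac\ell2 .
\end{equation}

\emph{An exponential moment.} For $0<v<1$ let $J_v=\{x:y^2/(x^2+y^2)>v\}$, and let $\alpha_v$ be the increment of $\theta^x$ over this interval. Then
\[
yK(iy)=\int_0^1\frac{\alpha_v}{2\pi}\,dv,\qquad\int_0^1|J_v|\,dv=\pi y .
\]
By Lemma \ref{relative}, each variable $\exp((\alpha_v-(e-1)\ell|J_v|)/2\pi)$ has mean at most $1$. Jensen's inequality in $v$ gives
\begin{equation}\label{expK}
\E e^{yK(iy)}\le e^{(e-1)\ell y/2}\le e^{\delta y}.
\end{equation}

\emph{The weight.} For $\Im z\ge0$ put
\[
h(z)=\log\Big|\frac{Q(z+iy)}{Q(z)}\Big|=\int_0^yK(z+it)\,dt\ge0,
\]
and let $Z=\E e^{-2h(0)}$ be the normalizing constant of $\Pp^y$. By \eqref{poisson}, $h$ is the Poisson integral of its boundary values. These values form a stationary process, by \eqref{symm}. Two applications of Jensen's inequality yield
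\begin{equation}\label{weight}
\E e^{-2h(z)}\le Z,\qquad Z\ge e^{-2\E h(0)}\ge e^{-\delta y}.
\end{equation}

\emph{Growth on a large disc.} Let $\widetilde Q(z)=e^{-\gamma z}Q(z)$. Since $\Re\Phi>0$, the Schwarz--Pick lemma gives $|\Phi(iy+z)-\Phi(iy)|\le K(iy)$ for $|z|\le y/2$. Also $\gamma=\Im\Phi(iy)$. Hence $|\widetilde Q'/\widetilde Q|\le2K(iy)$ on the disc of radius $y/2$ about $iy$. For $|z|\le1/\delta$ with $\Im z\ge0$ it follows that
\[
\Big|\frac{\widetilde Q(z)}{Q(iy)}\Big|^2=e^{-2h(z)}\Big|\frac{\widetilde Q(z+iy)}{\widetilde Q(iy)}\Big|^2\le e^{-2h(z)}e^{4K(iy)/\delta}.
\]
Apply H\"older's inequality with exponent $q=\delta y/4\ge1$. Using $h\ge0$, \eqref{expK} and \eqref{weight}, we get
\[
\E\Big|\frac{\widetilde Q(z)}{Q(iy)}\Big|^2\le Z^{1-1/q}e^{\delta y/q}\le e^8Z .
\]
In other words, $\E^y|\widetilde Q(z)/Q(0)|^2\le e^8$. This also holds in the lower half of the disc, because $|Q(\bar z)|=|P(z)|\le|Q(z)|$ for $\Im z\ge0$.

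By Cauchy's formula, $\|f-f(0)\|_R$ is at most $2R\delta$ times the mean of $|f|$ on the circle $|z|=1/\delta$. This proves the bound for $Q$. The bound for $P$ follows by conjugation.
\end{proof}

\begin{lemma}\label{middle}
Fix an interval $I$ of length $\ell$ and finite mass. For holomorphic functions $b_L,b_R$ on the upper half-plane with modulus at most $1$, put
\[
\Xi=e^{i\ell z/2}\,(b_R,1)\,X_I\,(b_L,1)^T,\qquad
\Theta_y=|\Xi(iy)|^{-2}\exp\Big(-2i\bar s\,\Re\frac{\Xi'}{\Xi}(iy)\Big).
\]
There are random variables $\xi_y$, depending only on the noise in $I$, such that $\xi_y\to0$ in $L^2$ as $y\to\infty$ and $|\Theta_y-1|\le\xi_y$ for all $b_L,b_R$.
\end{lemma}

\begin{proof}
Translate $I$ to $[0,\ell]$ and put $Y(t,z)=e^{izt/2}X(t,z)$. The drift of $Y$ is $\diag(iz,0)Y\,dt$, which is dissipative for $\Im z\ge0$. By the Burkholder--Davis--Gundy and Gronwall inequalities, each moment of $\sup_t\|Y(t,z)\|$ is bounded uniformly in such $z$. The rows of $Y$ satisfy
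\[
Y_1(t)=e^{izt}(1,0)+\int_0^te^{iz(t-v)}Y_2(v)\,dW(v),\qquad Y_2(t)=(0,1)+\int_0^tY_1\,d\overline W .
\]
Thus
\[
\E|Y_1(t)|^2\le e^{-2t\Im z}+C\int_0^te^{-2(t-v)\Im z}\mu(dv).
\]
Since $\mu$ has no atoms, this tends to $0$ boundedly for each $t>0$ as $\Im z\to\infty$. Consequently $\E|Y_2(\ell)-(0,1)|^2\to0$. By subharmonicity,
\[
\eta_y:=\sup_{|z-iy|\le1}\|Y(\ell,z)-\diag(0,1)\|\to0\quad\text{in }L^2 .
\]
When $\eta_y\le1/4$, Cauchy's estimate gives $|\Theta_y-1|\le C\eta_y$.

It remains to bound $|\Xi(iy)|$ from below. Let $S=\sup_t\|Y(t,iy)\|$ and $(P,Q)^T=X(t,iy)(b_L(iy),1)^T$. Let $D(t)$ be the bracket in \eqref{flux}. Then $D(0)\ge0$ and $D'\ge yD$.

For $t\le1/y$ we have $|(P,Q)|\ge|\det X|/\|X\|\ge c/S$. By \eqref{flux}, $D(1/y)\ge cS^{-2}$. Hence $D(\ell)\ge cS^{-2}e^{y\ell}$ for $y\ge1/\ell$. At time $\ell$ we also have $|P|+|Q|\le2Se^{y\ell/2}$. Therefore
\[
|\Xi(iy)|\ge e^{-y\ell/2}(|Q|-|P|)\ge cS^{-3}.
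\]
We may take $\xi_y=C\eta_y+(1+CS^6)1_{\eta_y>1/4}$.
\end{proof}

\subsection{Proof of Theorem \ref{duality}}

Let $0<\epsilon<\delta$, with $\delta$ small. Let $\zeta$ be the function \eqref{zeta} for the interval $I_\epsilon$, with two independent uniform phases. Its zero set is $\Lambda=\Sch_{I_\epsilon}[\mu]$. We claim that
\begin{equation}\label{product}
\prod_{x\in\Lambda}g_y(x)=\frac{\cN(\zeta)}{|\zeta(iy)|^2}\exp\Big(-2i\bar s\,\Re\frac{\zeta'}\zeta(iy)\Big).
\end{equation}
Indeed, the right side is multiplicative in $\zeta$. It equals $g_y(x)$ for the function $z\mapsto x-z$, and it equals $1$ for $ce^{\gamma z}$ with real $c\ne0$ and real $\gamma$. So \eqref{product} follows from Hadamard's factorization.

Split $I_\epsilon$ at $\delta$ and $1-\delta$. Then
\[
\zeta=(P_R,Q_R)\,X\,(P_L,Q_L)^T,\qquad X=X_{I_\delta},
\]
with three independent factors. Lemma \ref{ends} applies to the left factor and, by transposition, to the right one. Let $\gamma_L,\gamma_R$ and $Z_L,Z_R$ be the corresponding quantities. Let $\Pp^y$ now denote the measure under which both ends are tilted as in that lemma. Under $\Pp^y$ the three factors remain independent, and the law of $X$ is unchanged.

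Write $\ell=1-2\delta$ and $m=\mu(I_\delta)$. Put
\[
r_L(z)=\frac{e^{-\gamma_Lz}}{|Q_L(0)|}\,(P_L(z),Q_L(z))^T,
\]
define $r_R$ in the same way, and set
\[
\widetilde\zeta=r_R^T\,X\,r_L,\qquad \zeta_0=r_R(0)^T\,X\,r_L(0).
\]
With $b_L=P_L/Q_L$ and $b_R=P_R/Q_R$ we have $\zeta=e^{-i\ell z/2}Q_LQ_R\,\Xi$. We also have
\[
\cN(\zeta)=|Q_L(0)Q_R(0)|^2e^{2i\bar s(\gamma_L+\gamma_R)}\cN(\widetilde\zeta).
\]
When these are substituted in \eqref{product}, the phase factors involving $\gamma_L+\gamma_R$ cancel. We obtain
\begin{equation}\label{tilted}
\E\prod_{x\in\Lambda}g_y(x)=Z_LZ_R\,e^{-\ell y}\,\E^y\big[\cN(\widetilde\zeta)\,\Theta_y\big].
\end{equation}

By independence and Lemmas \ref{ends} and \ref{middle},
\[
\E^y|\cN(\widetilde\zeta)(\Theta_y-1)|\le C\,\E\big[\|X\|_R^2\,\xi_y\big].
\]
Since $\|X\|_R$ has a finite fourth moment, this tends to $0$ as $y\to\infty$ for fixed $\delta$, uniformly in $\epsilon$. By \eqref{moment} and Lemma \ref{ends},
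\[
\E^y\|\zeta_0\|_R^2\le Ce^m,\qquad\E^y\|\widetilde\zeta-\zeta_0\|_R^2\le C\delta^2e^m,
\]
where $C$ depends only on $R$.

The tilt is invariant under $(P,Q)^T\mapsto R_u(P,Q)^T$. By \eqref{symm}, the vectors $r_L(0)$ and $r_R(0)$ are therefore of the form $\mathbf e(u)$ with independent uniform phases under $\Pp^y$. So Lemma \ref{exact} applies to $\zeta_0$. Together with \eqref{cont}, this gives
\[
e^{-m}\,\E^y\big[\cN(\widetilde\zeta)\Theta_y\big]=2e^{\bar s\ell}\,\E\exp\Big(-\int_{I_\delta}s_{c(t)}\,dt\Big)+O(\eta+C_\eta\delta^2)+o(1),
\]
where $o(1)\to0$ as $y\to\infty$ for fixed $\delta$, uniformly in $\epsilon$.

The same argument applies to $g_y^0$, with $f(0)^2$ in place of $\cN(f)$ and with $\bar s=0$. It gives \eqref{tilted} with the same prefactor, and the main term is $2$. The prefactor and the factor $e^m$ cancel in the ratio.

Now let $\epsilon\to0$. The expectations of both products converge, because $g_y$ and $g^0_y$ are continuous, bounded by $1$ and equal to $1+O(x^{-2})$, while the intensities are bounded. The limit of the denominator is positive. Finally let $y\to\infty$, then $\delta\to0$, and then $\eta\to0$. \qed

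\section{Recovery of the profile}\label{sec5}

We first read off the ``sum'' and the ``product'' of $\mu$ and $\check\mu$ from the law of $L[\mu]$. We then show that these two data determine the pair $\{\mu,\check\mu\}$.

\subsection{One cut and two cuts}

\begin{lemma}\label{cuts}
Let $r\ge1$, and let $f$ be continuous and symmetric, with compact support in $(0,1]^{r+1}$. Then
\begin{multline*}
\lim_{\epsilon\to0}\frac{\E[f(L_1,\dots,L_{r+1});\ L_1+\dots+L_{r+1}>1-\epsilon]}{\Pp(L_1>1-\epsilon)}\\
=2^r\int_{t_1<\dots<t_r}f(t_1,t_2-t_1,\dots,1-t_r)\,\mu(dt_1)\cdots\mu(dt_r).
\end{multline*}
\end{lemma}

\begin{proof}
Choose $\delta<1/4$ such that $f$ vanishes when some coordinate is at most $\delta$, and let $\epsilon<\delta/2$. Let $a$ be the last cut before $\delta$, and let $1-a'$ be the first cut after $1-\delta$. Put $a=0$ or $a'=0$ if there is no such cut.

The event $\{a+a'<\epsilon\}$ has positive probability and is independent of the cuts in $I_\delta$. The denominator equals $\Pp(a+a'<\epsilon)\,e^{-2\mu(I_\delta)}$. The integrand in the numerator vanishes unless $a+a'<\epsilon$, because all pieces outside $(a,1-a')$ are shorter than $\delta$.

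Condition on this event. If $I_\delta$ contains fewer than $r$ cuts, the integrand vanishes. If it contains more than $r$, the integrand vanishes unless two of them lie within distance $\epsilon$, and the probability of this tends to $0$. If it contains exactly the cuts $t_1<\dots<t_r$, the integrand equals $f(t_1-a,t_2-t_1,\dots,1-a'-t_r)$. The lemma follows from the uniform continuity of $f$.
\end{proof}

Let $\Delta=\{x\in(0,1)^3:x_1+x_2+x_3=1\}$. Any two of the $x_i$ serve as coordinates on $\Delta$. For signed Radon measures $u,v$ on $(0,1)$, define a signed Radon measure on $\Delta$ by
\[
[u,v]=\sum_{i\ne j}u(dx_i)\,v(dx_j).
\]
This product is symmetric and bilinear. By Lemma \ref{cuts} with $r=1$ and $r=2$,
\begin{equation}\label{data}
\text{the law of $L[\mu]$ determines }\ \mu+\check\mu\ \text{ and }\ [\mu,\check\mu].
\end{equation}

\subsection{Absence of zero divisors}

\begin{lemma}\label{domain}
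Let $u,v$ be signed Radon measures on $(0,1)$ without atoms, with $\check u=-u$ and $\check v=-v$. If $[u,v]=0$, then $u=0$ or $v=0$.
\end{lemma}

\begin{proof}
Suppose that neither measure is zero.

\emph{Step 1: $y\,u(dy)$ and $y\,v(dy)$ are finite near $0$.} Fix $f\in C_c^\infty(0,1)$. Let $y_0$ be less than half the distance from its support to $\{0,1\}$. Test $[u,v]$ against $f(x_1)g(x_2)$ with $g\in C_c(0,y_0)$. The two terms with $\{i,j\}=\{1,3\}$ are bounded by $C_f\|g\|_\infty$. By oddness, the other four terms add up to
\[
\int g(y)\big(U_f(y)\,v(dy)+V_f(y)\,u(dy)\big),
\]
where
\[
U_f(y)=\int(f(x)-f(x-y))\,u(dx)=y\,u(f')+O(y^2),
\]
and $V_f$ is defined in the same way from $v$. Hence $U_f\,v+V_f\,u$ is a finite measure on $(0,y_0)$.

An odd measure that annihilates every $f'$ is a multiple of Lebesgue measure, and is therefore zero. If $v=cu$, choose $f$ with $u(f')\ne0$, and the claim follows. Otherwise the vectors $(u(f'),v(f'))$ span $\R^2$. Choose two functions $f$ that give independent vectors. The resulting $2\times2$ coefficient matrix, divided by $y$, has a bounded inverse near $0$. The claim follows again.

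\emph{Step 2: passage to Fourier coefficients.} View $u$ and $v$ as odd measures on $\T\setminus\{0\}$, where $\T=\R/\Z$. By Step 1 they extend to odd distributions on $\T$, through the formula $u(f)=\frac12\int(f(y)-f(-y))\,u(dy)$. The formula for $[u,v]$ then defines a distribution $\mathcal D$ on the torus $\{x\in\T^3:x_1+x_2+x_3=0\}$.

The complement of the three circles $\{x_i=0\}$ in this torus is $\Delta\cup(-\Delta)$. Since $\mathcal D$ is even, it vanishes there.

We claim that $\mathcal D$ also vanishes near any point where exactly one coordinate, say $x_2$, is zero. Let $f$ be a test function supported near that point, and let $\chi$ be an even cutoff equal to $1$ near $0$. Then $\mathcal D(f)=\mathcal D(f\chi(x_2/\epsilon))$. As $\epsilon\to0$, the terms with $\{i,j\}=\{1,3\}$ tend to $0$, because the measures have no atoms. The remaining terms are bounded by
\[
C\int_{0<|y|<C\epsilon}|y|\,(|u|+|v|)(dy),
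\]
which also tends to $0$. So $\mathcal D$ is supported at the origin.

Put $a(k)=\int\sin(2\pi ky)\,u(dy)$ and $b(k)=\int\sin(2\pi ky)\,v(dy)$. These are nonzero odd sequences. They are $o(|k|)$ by dominated convergence. The Fourier coefficients of $\mathcal D$ are the numbers $\sum_{i\ne j}a(k_i)b(k_j)$, indexed by the integer triples with sum zero.

Since $\mathcal D$ is supported at the origin, these coefficients form a polynomial in $(k_1,k_2)$. This polynomial is $o(|k|^2)$, is even, and vanishes at $0$. Therefore
\begin{equation}\label{discrete}
\sum_{i\ne j}a(k_i)\,b(k_j)=0\qquad\text{whenever }k_1+k_2+k_3=0 .
\end{equation}

\emph{Step 3: periodicity.} This step is in the spirit of the Fine--Wilf periodicity lemma. Let $S=\{k:b(k)\ne0\}$. The triple $(k,-k,0)$ in \eqref{discrete} gives $a(k)b(k)=0$. The triple $(k,-k',k'-k)$ gives the rule
\begin{equation}\label{rule}
k,k'\notin S\ \text{ and }\ k-k'\in S\quad\Longrightarrow\quad a(k)=a(k').
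\end{equation}
Let $p$ and $q$ be the least positive integers with $a(p)\ne0$ and $b(q)\ne0$. They are different, and by symmetry we may assume $p<q$.

By \eqref{rule}, $a(k)=a(k-q)$ for $0<k<q$. So the restriction of $a$ to $(-q,q)$ extends to an odd $q$-periodic sequence $\bar a$. Let $d$ be the least period of $\bar a$. Then $d$ divides $q$. It does not divide $p$, since $\bar a(p)\ne0=\bar a(0)$.

Let $r$ be the least positive element of $S\setminus d\Z$, with $r=\infty$ if there is none. Then $r>q$. The set $(-r,r)\setminus d\Z$ does not meet $S$. Applying \eqref{rule} with steps of length $q$, we find that
\begin{equation}\label{agree}
a=\bar a\quad\text{on }(-r,r)\setminus d\Z .
\end{equation}

Suppose that $r<\infty$. If $0<k<d$ and $k\not\equiv r\pmod d$, then $k$ and $k-r$ both lie in the set in \eqref{agree}. By \eqref{rule},
\[
\bar a(k)=\bar a(k-r)\qquad\text{for all }k\not\equiv0,r\pmod d .
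\]
Let $N\ge2$ be the order of $r$ modulo $d$. Then $\bar a(r)=\bar a(2r)=\dots=\bar a((N-1)r)=-\bar a(r)$, so $\bar a(\pm r)=0$. The displayed identity therefore holds for $k\equiv0$ and $k\equiv r$ as well. Thus $r$ is a period of $\bar a$, which is impossible because $d\nmid r$.

Hence $r=\infty$, and $a(p+jd)=a(p)$ for all $j\in\Z$.

\emph{Step 4: conclusion.} The measure $\sin(2\pi py)\,u(dy)$ on $(0,1)$ is finite and has no atoms. For every $j$,
\[
\int\cos(2\pi jdy)\sin(2\pi py)\,u(dy)=\tfrac12\big(a(p+jd)+a(p-jd)\big)=a(p)\ne0 .
\]
But the Ces\`aro means of $\cos(2\pi jdy)$ tend to $0$ boundedly outside a finite set. This contradicts dominated convergence.
\end{proof}

\begin{remark}\label{atoms}
The lemma fails if atoms are allowed. For $u=\delta_{1/3}-\delta_{2/3}$ and $v=\sin(6\pi y)\,dy$ one has $[u,v]=0$.
\end{remark}

\subsection{Proof of Theorem \ref{main} and Corollary \ref{criterion}}

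The implication $(3)\Rightarrow(1)$ is part of Proposition \ref{construct}.

Assume (1), and take $w_1=\dots=w_r=1/r$. Let $D_j$ be the total length of the pieces of colour $j$. By Theorem \ref{duality}, the vector $(D_1,\dots,D_r)$ has the same Laplace transform under $\mu$ and $\nu$. As $r\to\infty$, any fixed number of the longest pieces receive distinct colours with probability tending to $1$. Since $\sum_iL_i=1$, the decreasing rearrangement of $(D_j)$ converges in probability to $(L_i)$. This proves (2).

Assume (2). By \eqref{data}, $\mu+\check\mu=\nu+\check\nu$ and $[\mu,\check\mu]=[\nu,\check\nu]$. The first equality shows that $u=\mu-\nu$ and $v=\mu-\check\nu$ are odd. The two equalities together give
\[
[u,v]=[\mu,\mu]-[\mu,\nu+\check\nu]+[\nu,\check\nu]=-[\mu,\check\mu]+[\nu,\check\nu]=0 .
\]
Lemma \ref{domain} gives (3), and Theorem \ref{main} is proved.

For the corollary, suppose that $H_n$ has local statistics $\Lambda$ at $E$. By Theorem \ref{forward}, $\Lambda\overset d=\Sch[\rho(E)^2\mu/4]$ for every limit point $\mu$ of $\mu_n$. By Theorem \ref{main}, any two limit points are equal or are mirror images. The converse follows from Theorem \ref{forward}, applied along subsequences, and from $\Sch[\mu]\overset d=\Sch[\check\mu]$. \qed

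\section{Properties of the point process}\label{sec6}

\subsection{Proof of Proposition \ref{properties}}

Stationarity and the intensity were obtained in Proposition \ref{construct}. Let $\epsilon<\delta$ and $\Lambda=\Sch_{I_\epsilon}[\mu]$. The bounds below are uniform in $\epsilon$, so they pass to $\Sch[\mu]$.

\emph{Level repulsion.} Let $\alpha=\theta^s-\theta^0$. Averaging over the uniform boundary phase and using Lemma \ref{relative}, we get
\[
\Pp(\Lambda(0,s]\ge2)\le\E\Big(\frac{\alpha(1-\epsilon)}{2\pi}-1\Big)_+\le\frac s{2\pi}\int_{I_\epsilon}\Pp(\alpha(t)\ge2\pi)\,dt .
\]
The last integrand is always at most $s/2\pi$.

For $t\in I_\delta$, compare $\alpha$ with the relative phase $\widetilde\alpha$ that is restarted from $0$ at time $\delta$. We have $\widetilde\alpha\le\alpha$ and $\E(\alpha-\widetilde\alpha)\le\delta s$. Gronwall's inequality gives $\E\widetilde\alpha^2\le C_\delta s^2$. So for these $t$ the integrand is at most $\delta s+C_\delta s^2$. Altogether, the probability is at most $C\delta s^2+C_\delta s^3$, and $\delta$ is arbitrary.

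\emph{Ergodicity.} The frozen process $\Lambda^x-x$ equals $\Lambda_{I_\delta}(u,u')$ for the noise $dW^x=e^{-ix(t-\delta)}dW$, with phases independent of the noise in $I_\delta$. The measure $\mu$ has no atoms. By Wiener's lemma there is therefore a set of density one along which $\int_\delta^te^{ixv}\mu(dv)\to0$ as $x\to\infty$, for all $t\in I_\delta$.

Along this set the Gaussian pair $(W,W^x)$ converges in law to an independent pair. Its marginals are fixed, so the same holds for the two transfer matrices. The functional $\overline G$ depends continuously on the transfer matrix and the phases. By \eqref{nophase}, its mean does not depend on the phases. Hence, along this set,
\[
\operatorname{Cov}\big(\overline G(\Lambda^0),\overline G(\Lambda^x-x)\big)\to0,
\]
uniformly in the law of the phases.

By \eqref{frozenx}, the Ces\`aro limit in $x$ of $\operatorname{Cov}(\overline G(\Sch[\mu]),\overline G(\Sch[\mu]-x))$ is at most $C_\varphi\delta$. By the mean ergodic theorem, this limit is the variance of the conditional expectation of $G$ given the invariant $\sigma$-field. That variance does not depend on $\delta$, so it is zero. Since test functionals span a dense subspace of $L^2$, the process is ergodic. \qed

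\subsection{Proof of Theorem \ref{necessity}}

The idea is that a short block carrying positive variance can act as a barrier. The two sides of a barrier produce eigenvalues independently, and this destroys level repulsion.

\emph{Step 1: notation.} Denote the energy in the theorem by $E_0$. As in Section \ref{sec3}, the arcsine law holds for the restrictions of $H_n$ to $\{1,\dots,k\}$ and to $\{k+1,\dots,n\}$. Indeed, under \eqref{B} the potential on $[\delta n,(1-\delta)n]$ has expected squared Hilbert--Schmidt norm $o(n)$. The error in the expected number of eigenvalues in an interval is $o(n)$, uniformly in $k$ and in the interval.

Let $E$ be uniform on $J_n=[E_0-h_n,E_0+h_n]$ and independent of the potential. Choose $h_n\to0$ so slowly that $nh_n\to\infty$, that the above error is $o(nh_n)$, and that $\Lambda_{n,E}\Rightarrow\Lambda$.

Fix $s>0$. Put $N=\Lambda_{n,E}(0,s]$ and $\pi_j=\Pp(\Lambda(0,s]\ge j)$. By hypothesis, $\pi_2=o(s^2)$ as $s\to0$. In particular $\Lambda$ is simple, so $\pi_1=s/2\pi+o(s)$ by Korolyuk's theorem. We assume that \eqref{A} fails and show that $\pi_2\ge cs^2$.

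As $\lambda$ runs over $[0,s]$, the phase at site $k$ of the solution with $\psi_0=0$ sweeps out an arc, which may be the whole circle. Let $p_k=p_k(E)$ be the conditional expectation, given $E$, of its length divided by $2\pi$. Define $p_k'$ in the same way from the solution with $\psi_{n+1}=0$.

Up to a rotation, the phase is twice the angle of the vector $(\psi_{k+1},\psi_k)$, in coordinates that converge as $E\to E_0$. As the energy crosses an interval, the number of turns of this doubled angle counts the eigenvalues of the corresponding restriction, up to an error of one. Integrating over $E\in J_n$ therefore gives, uniformly in $k$,
\begin{equation}\label{meanp}
\E p_k\le\frac{sk}{2\pi n}+o(1),\qquad\E p_k'\le\frac{s(n-k)}{2\pi n}+o(1).
\end{equation}

\emph{Step 2: barriers.} By \eqref{B} and summation by parts, the oscillatory sums in Lemma \ref{diffusion} tend to zero. This holds uniformly in $E\in J_n$ and over all ranges of sites in $[\delta n,(1-\delta)n]$. It is here that we use $E_0\ne0$.

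Fix $m>0$. For a site $k$, let $k'$ be the first site such that the block $(k,k']$ has total variance at least $m$. Consider blocks in $[\delta n,(1-\delta)n]$ with $k'-k=o(n)$. By Lemma \ref{diffusion}, the transfer matrix of the block converges in law to a matrix $S_m\in SU(1,1)$ that does not depend on $\lambda$. The convergence holds along every sequence of such blocks and of energies in $J_n$, so it is uniform.

By \eqref{sde}, $\log|S_m\mathbf e(0)|$ is Gaussian, with mean and variance growing linearly in $m$. So $\|S_m\|$ has unbounded support, and it tends to infinity in probability as $m\to\infty$.

Let $u$ be the phase of the most contracted input direction of $S_m$, and $u'$ that of the most expanded output direction. Given $\|S_m\|$, each of them is uniform, by \eqref{symm}. The independent factor $R_B$ rotates $u'$ by $2B$ and does not affect $u$. Their joint conditional density, relative to the uniform law, is therefore at least some $c_m>0$, which is nondecreasing in $m$.

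Let $R$ be a large continuity point of the law of $\|S_m\|$. Let $\mathcal E$ be the event that the matrix of the block at $\lambda=0$ has norm greater than $R$. We claim that, uniformly in $E\in J_n$,
\begin{equation}\label{split}
\begin{aligned}
\Pp(N\ge1\mid\mathcal E,E)&\le p_k+p'_{k'}+C/R+o(1),\\
\Pp(N\ge2\mid\mathcal E,E)&\ge c_m\,p_k\,p'_{k'}-C/R-o(1).
\end{aligned}
\end{equation}
Say that a phase is near a point if it lies within distance $C/R$ of it. On $\mathcal E$, outside an event of probability $o(1)$, the block sends every phase that is not near $u$ to a phase near $u'$, for all $\lambda\in[0,s]$. An eigenvalue thus requires the left arc to come near $u$ or the right arc to come near $u'$.

Conversely, suppose that the left phase passes $u$ and the right phase passes $u'$. Suppose also that neither phase is near the respective point at $\lambda=0$ or $\lambda=s$. Then the image of the left phase starts and ends near $u'$ and makes at least one full turn, while the right phase crosses $u'$ in the opposite direction. Their difference therefore passes at least two multiples of $2\pi$.

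Given $E$, the two arcs and the block are independent. This proves \eqref{split}.

Since \eqref{A} fails, there are $t\in(0,1)$, $m_0>0$ and a subsequence along which some intervals shrinking to $t$ have $\mu_n$-mass greater than $m_0$. After passing to a further subsequence, we are in one of the following two cases.

\emph{Step 3: $\mu_n([a,b])$ stays bounded for some $0<a<b<1$.} After shrinking $[a,b]$ and reversing the chain if necessary, we may assume $b<t$. Take $m=m_0$. For $\epsilon>0$, let $k$ be the first site with $k\ge bn$ and $k'-k\le\epsilon n$. Then $k\le(t+o(1))n$. By the minimality of $k$, the variance of $(an,k]$ is bounded for fixed $\epsilon$.

Freezing the left phase at the site $\lfloor an\rfloor$ can only shorten the arc at $k$. Use the normalized sum of length and variance as the time parameter on $(an,k]$. Then Lemma \ref{diffusion} applies along subsequences. The proof of Lemma \ref{relative} is unchanged for the resulting continuous clocks. Hence
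\begin{equation}\label{lowerp}
\liminf_n\inf_{E\in J_n}p_k\ge1-e^{-s(b-a)/2\pi}.
\end{equation}
The right side does not depend on $\epsilon$. We may therefore let $\epsilon=\epsilon_n\to0$ so slowly that \eqref{lowerp} and the bound on $k$ persist. The block is now deterministic and has length $o(n)$.

If $E$ is shifted by $x/(\rho n)$, the indicator of $\mathcal E$ is unchanged with probability tending to $1$. Any limit of the law of $\Lambda_{n,E}$ conditioned on $\mathcal E$ is therefore stationary. It is also absolutely continuous with respect to the law of $\Lambda$, since $\Pp(\mathcal E)$ has a positive limit. By ergodicity, it is the law of $\Lambda$.

Moreover, $\Pp(\mathcal E\mid E)$ converges uniformly to a constant. So we may average \eqref{split} over $E$, and then let $n\to\infty$ and $R\to\infty$. With \eqref{meanp} and \eqref{lowerp} we obtain $\liminf_n\E p'_{k'}\ge\pi_1-ts/2\pi$, and then
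\[
\pi_2\ge c_{m_0}\big(1-e^{-s(b-a)/2\pi}\big)\Big(\pi_1-\frac{ts}{2\pi}\Big).
\]
Since $t<1$, the right side is at least $cs^2$ for small $s$. This is a contradiction.

\emph{Step 4: $\mu_n(I)\to\infty$ for every nondegenerate interval $I$.} Now $k'-k=o(n)$ for every fixed $m$, uniformly in $k$ between $k_-=\lceil\delta n\rceil$ and $k_+=\lfloor(1-\delta)n\rfloor$. Given $R$, choose $m\ge1$ with $\Pp(\|S_m\|\le2R)\le1/R$, and use a continuity point in $[R,2R]$ as the threshold. Then \eqref{split} holds for all these $k$, without the conditioning on $\mathcal E$ and with $c_1$ in place of $c_m$.

Put $q(E)=\frac12\Pp(N\ge1\mid E)$ and $d(E)=p_{k_-}+p'_{k_+'}$. By \eqref{step} and \eqref{B}, $|p_{k+1}-p_k|=o(1)$ uniformly.

If $p_{k_-}\le q(E)\le p_{k_+}$, we can thus choose $k$, depending on $E$, with $p_k=q(E)+o(1)$. The first line of \eqref{split} then gives $p'_{k'}\ge q(E)-C/R-o(1)$, and we insert both bounds in the second line. Otherwise $q(E)\le d(E)+C/R+o(1)$. This is clear if $q(E)<p_{k_-}$, and it follows from the first line at $k_+$ if $q(E)>p_{k_+}$. In all cases,
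\[
\Pp(N\ge2\mid E)\ge c_1\big(q(E)-d(E)\big)_+^2-C/R-o(1).
\]
By \eqref{meanp}, $\E d(E)\le\delta s/\pi+o(1)$. Average over $E$ and apply Jensen's inequality. Letting $n\to\infty$, $R\to\infty$ and $\delta\to0$, we get $\pi_2\ge c_1\pi_1^2/4$. This is again a contradiction.

Hence \eqref{A} holds. The remaining assertion follows from Corollary \ref{criterion} and Theorem \ref{main}. \qed

\subsection{Proof of Corollary \ref{sine}}

(1) The stated condition says that, after the reversals, $\mu_n$ converges vaguely to $8\,dt/(\beta\rho^2t)$. It is sufficient by Theorem \ref{forward} and \eqref{examples}.

Conversely, suppose that the local statistics are $\Sine_\beta$. Then \eqref{A} holds, either by assumption or by Proposition \ref{properties} and Theorem \ref{necessity}. By Theorems \ref{forward} and \ref{main}, every limit point of $\mu_n$ is $8\,dt/(\beta\rho^2t)$ or its reflection. Fix a metric for the vague topology, and reverse the chain whenever $\mu_n$ is closer to the reflection.

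(2) Suppose that local statistics exist. By Corollary \ref{criterion}, the sequence $\mu_n$ has at most two limit points. On compact sets, $\mu_{n+1}$ is a dilation of $\mu_n$ by a factor tending to $1$. The set of limit points is therefore connected, so $\mu_n$ converges to some $\mu$.

Comparing $n$ with $\lfloor cn\rfloor$ gives $\mu([ca,cb])=\mu([a,b])$ for $0<c<1$. Hence $\mu=\gamma\,dt/t$ for some $\gamma\ge0$. This gives the clock process if $\gamma=0$, and a $\Sine_\beta$ process otherwise.

(3) Sufficiency follows from (1). For necessity, monotonicity excludes the reflected profile as a limit point. So $\sum_{an<k\le bn}\sigma_k^2\to\gamma\log(b/a)$ with $\gamma=2(4-E^2)/\beta$. Bound the terms of this sum by the first and the last one, and let $b/a\to1$. This gives $k\sigma_k^2\to\gamma$. \qed

\end{document}
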